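\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\uG}{\underline{\mathcal{G}}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tU}{\widetilde{U}}

\begin{document}

\title{A short complexity proof for globally solving the Tikhonov regularized
total least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tikhonov regularized total least squares problem amounts to minimizing a
nonconvex univariate function whose values come from trust region subproblems.
Xia, Wang and Yang underestimated this function by a two-layer dual
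construction. Their main theorem says that the resulting branch-and-bound method
(BTD Algorithm) reaches a global $\epsilon$-approximation solution in
$O(1/\epsilon)$ iterations, and in $O(1/\sqrt{\epsilon})$ iterations under an
assumption that ensures differentiability. We give a short proof. The
underestimation follows from linear interpolation, and completing one square
shows that each subdivision after the first creates two long intervals. This
yields both rates at once and supplies a counting step missing from the original
proof. We also correct a misprinted constant. A separate argument shows that the
$O(1/\sqrt{\epsilon})$ rate holds without the differentiability assumption.
\end{abstract}

\section{Introduction}

Total least squares \cite{GV80} fits a linear system $Ax\approx b$ in which both
$A\in\R^{m\times n}$ and $b\in\R^m$ contain errors. With a Tikhonov penalty, and
after the error variables are eliminated, the problem reads
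\[
({\rm P})\qquad \min_{x\in\R^n}\ \varphi(x):=\frac{p(x)}{g(x)}+h(x),
\]
where
\[
p(x):=\|Ax-b\|^2,\qquad g(x):=\|x\|^2+1,\qquad h(x):=\rho\|Lx\|^2,
\]
$\rho>0$, and $L\in\R^{k\times n}$ has full row rank. If $k<n$, let the columns
of $F$ be an orthonormal basis of ${\rm Null}(L)$. Our standing assumptions are
those of the main theorem of \cite{XWY}: $A^Tb\ne0$, and
\begin{equation}\label{as}
k=n\quad\text{or}\quad
l_2:=\lambda_{\min}\big([AF~~b]^T[AF~~b]\big)<l_1:=\lambda_{\min}(F^TA^TAF).
\end{equation}

Beck and Ben-Tal \cite{BB06} introduced condition (\ref{as}) and reduced (P) to
\[
({\rm PM})\qquad \min_{\alpha\ge1}\Big\{\G(\alpha):=
\min_{g(x)=\alpha}\ \frac{p(x)}{\alpha}+h(x)\Big\}.
\]
Their bisection method for (PM) may end at a local non-global minimizer. Xia,
Wang and Yang \cite{XWY} proposed the BTD Algorithm, which finds a \emph{global
$\epsilon$-approximation solution}, that is, an $\alpha^*\ge1$ with
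$\G(\alpha^*)\le v({\rm P})+\epsilon$. Their main result consists of an
underestimation of $\G$ and the iteration bounds $O(1/\epsilon)$ and
$O(1/\sqrt\epsilon)$ built on it \cite[Theorems 8 and 9]{XWY}. Related bounds
from endpoint multipliers give $O(1/\epsilon)$ methods for other fractional
programs \cite{WWX,XWW}. Later work on (P) treats semidefinite relaxations
\cite{CXY} and attainment \cite{NN}. We know of no other proof of the iteration
bounds of \cite{XWY}.

The proof in \cite{XWY} writes $\G$ as a max--min problem, relaxes the inner
problem to a linear program, dualizes that program and solves the dual. It then
estimates the resulting function by a tangent line, bounds the multiplier through
a resolvent, and concludes that short intervals are never subdivided. This
conclusion does not by itself bound the number of iterations, because the
algorithm does not subdivide at midpoints. One must still exclude that it cuts
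many tiny pieces off a long interval.

The purpose of this paper is to replace that argument by two observations. First,
$p(x)+\alpha h(x)$ is affine in $\alpha$, so lower bounds at two values of
$\alpha$ can be interpolated. This gives the underestimating function of
\cite{XWY} with no auxiliary optimization problem. Second, the lower bound $LB$
and the subdivision point $\ta$ of an interval $[\alpha_1,\alpha_2]$ satisfy
\[
\alpha_i\big(\G(\alpha_i)-LB\big)=c_1(\alpha_i-\ta)^2,\qquad i=1,2,
\]
where $c_1$ is a difference quotient of multipliers. A gap larger than $\epsilon$
therefore keeps $\ta$ away from \emph{both} endpoints, and it remains to add up
lengths. Counting evaluations by their separation is a standard device for
covering methods of Piyavskii--Shubert type, see \cite{BCDG,VIT}. The only result
of optimization theory that we quote is the classical optimality condition for
the trust region subproblem, which is needed to define the algorithm.

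Section 2 recalls that condition. Section 3 verifies the initial interval of
\cite{XWY}. Section 4 contains the new proof. Section 5, which is not needed for
it, removes the differentiability assumption. Section 6 concludes.

We write $v({\rm P})$ for the optimal value of (P), $\|\cdot\|$ for the Euclidean
norm, and $\lambda_{\min}(\cdot)$, $\lambda_{\max}(\cdot)$ for the extreme
eigenvalues of a symmetric matrix. The relation $M\succeq0$ ($M\succ0$) means
that $M$ is positive semidefinite (definite).

\section{The trust region subproblem}

Put $Q_\alpha:=\frac1\alpha A^TA+\rho L^TL$. Evaluating $\G(\alpha)$ means
minimizing a quadratic function on a sphere. As in the analysis of \cite{XWY},
these subproblems are taken to be solved exactly.

\begin{thm}[\cite{M93,MS83}]\label{thm:trs}
Let $\alpha>1$. A vector $x(\alpha)$ attains $\G(\alpha)$ if and only if, for
some $\lambda(\alpha)\in\R$,
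\begin{equation}\label{kkt}
M_\alpha:=\alpha\big(Q_\alpha-\lambda(\alpha)I\big)\succeq0,\qquad
M_\alpha x(\alpha)=A^Tb,\qquad \|x(\alpha)\|^2=\alpha-1 .
\end{equation}
\end{thm}

We clear the denominator by setting
\[
H(\alpha):=\alpha\G(\alpha),\qquad \nu(\alpha):=\alpha\lambda(\alpha).
\]
By (\ref{kkt}), the quadratic function $p+\alpha h-\nu(\alpha)(g-\alpha)$ is
stationary at $x(\alpha)$, with value $H(\alpha)$ and Hessian $2M_\alpha$. Hence,
for all $x\in\R^n$,
\begin{align}
p(x)+\alpha h(x)&=H(\alpha)+\nu(\alpha)\big(g(x)-\alpha\big)
 +\big(x-x(\alpha)\big)^TM_\alpha\big(x-x(\alpha)\big)\label{id}\\
&\ge H(\alpha)+\nu(\alpha)\big(g(x)-\alpha\big).\label{lag}
\end{align}
The multiplier is unique. Indeed, by (\ref{id}) every minimizer $x$ satisfies
$M_\alpha x=A^Tb$, and this equation determines $\lambda(\alpha)$ as $x\ne0$.

The additional assumption used in \cite{BB06,XWY} is
\begin{equation}\label{uniq}
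A^Tb\notin{\rm Null}\big(Q_\alpha-\lambda_{\min}(Q_\alpha)I\big)^\perp
\quad\text{for all }\alpha>1.
\end{equation}

\begin{lem}[\cite{BB06}]\label{lem:smooth}
Under (\ref{uniq}), $\nu$ is continuously differentiable on $(1,\infty)$.
\end{lem}

\begin{proof}
The vector $A^Tb=M_\alpha x(\alpha)$ is orthogonal to ${\rm Null}(M_\alpha)$, so
(\ref{uniq}) forces $M_\alpha\succ0$. Thus $\nu(\alpha)$ solves
$\|(\alpha Q_\alpha-\nu I)^{-1}A^Tb\|^2=\alpha-1$, and the $\nu$-derivative of the
left side is $2x(\alpha)^TM_\alpha^{-1}x(\alpha)>0$ there. The implicit function
theorem gives a smooth local solution. It keeps $\alpha Q_\alpha-\nu I\succ0$, so
it is the multiplier.
\end{proof}

\section{Bounds on the optimal parameter}

The algorithm starts from an explicit interval $[\amin,\amax]$. The constants and
the reasoning in this section are condensed from \cite{BB06} and
\cite[Theorems 6 and 7]{XWY}, and are included to keep the paper self-contained.
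The later proofs use Lemma \ref{lem:int}, but none of the formulas.

Let $\beta:=2\lambda_{\max}(A^TA)$, $\gamma:=2\|A^Tb\|$ and
$\zeta:=\rho\lambda_{\min}(LL^T)$. By (\ref{as}), $A$ is injective on
${\rm Null}(L)$, so $Q_1\succ0$. Define
\[
\kappa_1:=\min\big\{l_2,\ \|b\|^2-b^TAQ_1^{-1}A^Tb\big\},\quad
\kappa_2:=\lambda_{\min}(Q_1)-\kappa_1,\quad \kappa_3:=\|b\|^2-\kappa_1>0,
\]
with $l_2$ omitted if $k=n$, and
\[
\amin:=1+\bigg(\frac{2\kappa_3}{\gamma+\sqrt{\gamma^2-4\kappa_2\kappa_3}}\bigg)^2 .
\]
If $k=n$, let $\amax:=1+\|b\|^2/\zeta$. If $k<n$, let $d:=l_1-l_2$ and
\[
C:=l_2+\frac{(\zeta-l_2)^2+\beta^2}{4\zeta}+\frac{\gamma^2}{4d},\qquad
\amax:=1+\frac{l_2-\zeta}{2\zeta}+\sqrt{\frac C\zeta}
+\bigg(\frac{\gamma}{2d}+\sqrt{\frac Cd}\bigg)^2 .
\]

\begin{lem}[\cite{BB06,XWY}]\label{lem:int}
We have $1<\amin<\amax$, and $\G$ attains the value $v({\rm P})$ on
$[\amin,\amax]$.
\end{lem}

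\begin{proof}
The closed set $S:=\{x:\varphi(x)\le\kappa_1\}$ is nonempty. Indeed,
$\varphi\le p+h$ and $\min(p+h)=\|b\|^2-b^TAQ_1^{-1}A^Tb$. Moreover, if $k<n$, an
eigenvector for $l_2$ has nonzero last entry because $l_2<l_1$, and scaling it to
$(w,-1)$ gives $\varphi(Fw)=l_2$. It now suffices to show $\amin\le g(x)<\amax$
for $x\in S$, since then $S$ is compact and contains a minimizer of $\varphi$.

From $p(x)+h(x)\le\kappa_1g(x)$ we get
$\kappa_2\|x\|^2-\gamma\|x\|+\kappa_3\le0$. As $\kappa_3>0$, this polynomial in
$\|x\|$ has a positive root, and $\|x\|$ is at least the smallest one, which is
$\sqrt{\amin-1}$.

If $k=n$, then $\zeta\|x\|^2\le h(x)<\|b\|^2$. If $k<n$, write $x=y+z$ with
$z\in{\rm Null}(L)$ and $y\perp{\rm Null}(L)$. Then $h(x)\ge\zeta\|y\|^2$ and
\[
p(x)\ge\|Az\|^2+2z^TA^T(Ay-b)\ge l_1\|z\|^2-\beta\|y\|\|z\|-\gamma\|z\| .
\]
Inserting these into $p(x)+g(x)h(x)\le l_2g(x)$ and completing squares gives
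\[
\zeta\Big(\|y\|^2-\frac{l_2-\zeta}{2\zeta}\Big)^2
+\zeta\Big(\|y\|\|z\|-\frac{\beta}{2\zeta}\Big)^2
+d\Big(\|z\|-\frac{\gamma}{2d}\Big)^2\le C .
\]
The first and third terms are at most $C$, and they are not both equal to $C>0$.
Hence $g(x)=1+\|y\|^2+\|z\|^2<\amax$.
\end{proof}

\section{Branch-and-bound analysis based on interpolation}

\subsection{The underestimation}

For $1<\alpha_1<\alpha_2$, define
\[
c_1:=\frac{\nu(\alpha_2)-\nu(\alpha_1)}{\alpha_2-\alpha_1},
\]
and define $\uG$, $c_2$ and $c_3$ by
\begin{equation}\label{under}
\begin{split}
\alpha\,\uG(\alpha)&:=\frac{\alpha_2-\alpha}{\alpha_2-\alpha_1}H(\alpha_1)
+\frac{\alpha-\alpha_1}{\alpha_2-\alpha_1}H(\alpha_2)
-c_1(\alpha-\alpha_1)(\alpha_2-\alpha)\\
&=:c_1\alpha^2+c_3\alpha+c_2 .
\end{split}
\end{equation}
These are exactly the coefficients of \cite{XWY}, so
$\uG(\alpha)=c_1\alpha+c_2/\alpha+c_3$ is the function used there. It agrees with
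$\G$ at $\alpha_1$ and $\alpha_2$. Let $LB$ be its minimum over
$[\alpha_1,\alpha_2]$.

\begin{thm}\label{thm:under}
We have $\G\ge\uG\ge LB$ on $[\alpha_1,\alpha_2]$. If
\begin{equation}\label{cod}
c_1>0,\qquad c_2>0,\qquad \ta:=\sqrt{c_2/c_1}\in(\alpha_1,\alpha_2),
\end{equation}
then $LB=2\sqrt{c_1c_2}+c_3$, attained only at $\ta$, and
\begin{equation}\label{gap}
\alpha_i\big(\G(\alpha_i)-LB\big)=c_1(\alpha_i-\ta)^2,\qquad i=1,2.
\end{equation}
Otherwise, $LB=\min\{\G(\alpha_1),\G(\alpha_2)\}$.
\end{thm}

\begin{proof}
Let $\alpha\in[\alpha_1,\alpha_2]$ and $x=x(\alpha)$. By (\ref{lag}),
\[
p(x)+\alpha_ih(x)\ge H(\alpha_i)+\nu(\alpha_i)(\alpha-\alpha_i),\qquad i=1,2.
\]
Average these inequalities with the weights
$\frac{\alpha_2-\alpha}{\alpha_2-\alpha_1}$ and
$\frac{\alpha-\alpha_1}{\alpha_2-\alpha_1}$. The left side becomes
$p(x)+\alpha h(x)=\alpha\G(\alpha)$, and the right side becomes
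$\alpha\uG(\alpha)$.

Under (\ref{cod}), we have
$\uG(\alpha)=2\sqrt{c_1c_2}+c_3+c_1(\alpha-\ta)^2/\alpha$, which gives $LB$ and
(\ref{gap}). Otherwise $\uG$ is concave or monotone on the interval, so it is
least at an endpoint.
\end{proof}

The two endpoint inequalities also appear in \cite{XWY}, as the constraints of
the linear program. Up to the factors $\alpha_i/\alpha$, the dual solution
computed there is the pair of interpolation weights.

\subsection{The BTD Algorithm and its complexity}

At any time, $UB$ denotes the least value of $\G$ computed so far, and $\alpha^*$
a point where it was found. The output is the final $\alpha^*$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
{\bf BTD Algorithm \cite{XWY}} (tolerance $\epsilon>0$)
\begin{enumerate}
\item Set $[\alpha_1,\alpha_2]:=[\amin,\amax]$ and $T:=\emptyset$. Compute $\G$
and $\lambda$ at both endpoints. Stop if (\ref{cod}) fails.
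\item Compute $\G$ and $\lambda$ at $\ta$. Of the intervals $[\alpha_1,\ta]$ and
$[\ta,\alpha_2]$, add to $T$ those with $LB<UB-\epsilon$.
\item Stop if no interval in $T$ has $LB<UB-\epsilon$. Otherwise remove from $T$
an interval with least $LB$, call it $[\alpha_1,\alpha_2]$, and go to Step 2.
\end{enumerate}}}
\end{center}

An interval selected in Step 3 has $LB<UB\le\min\{\G(\alpha_1),\G(\alpha_2)\}$,
so it satisfies (\ref{cod}) by Theorem \ref{thm:under}. We have therefore omitted
the repeated test of (\ref{cod}) made in \cite{XWY}. An \emph{iteration} is one
execution of Step 2. Put $D:=\amax-\amin$ and, as in \cite{XWY},
\[
U:=\frac{\|A^Tb\|}{\amin\sqrt{\amin-1}}+\lambda_{\min}(Q_{\amin}),\qquad
\tU:=\max_{\alpha\in[\amin,\amax]}\nu'(\alpha).
\]
The constant $\tU$ is used only under (\ref{uniq}), and then it is finite by
Lemma \ref{lem:smooth}.

\begin{thm}\label{thm:main}
The BTD Algorithm stops at a global $\epsilon$-approximation solution after $N$
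iterations, where
\begin{equation}\label{N1}
N\le\max\Big\{1,\ \frac{U\amax D}{\amin\,\epsilon}\Big\}.
\end{equation}
If (\ref{uniq}) holds, then either $N=0$, or $\tU>0$ and
\begin{equation}\label{N2}
N\le\max\Bigg\{1,\ D\sqrt{\frac{\tU}{\amin\,\epsilon}}\Bigg\}.
\end{equation}
\end{thm}

\begin{proof}
In every iteration after the first, $\G(\alpha_i)\ge UB>LB+\epsilon$. By
(\ref{gap}), the length $\ell$ of each of the two new intervals satisfies
\begin{equation}\label{long}
c_1\ell^2>\amin\,\epsilon .
\end{equation}
After $N\ge2$ iterations, $[\amin,\amax]$ is cut into $N+1$ pieces, and at most
one of them dates from the first iteration. So whenever (\ref{long}) forces
$\ell>\delta$ for a fixed $\delta>0$, we have $N\le\max\{1,D/\delta\}$.

By (\ref{kkt}), $\lambda(\alpha)\le\lambda_{\min}(Q_\alpha)$ and
$\nu(\alpha)\|x(\alpha)\|^2\ge-b^TAx(\alpha)$. Thus, on $[\amin,\amax]$,
\[
-\frac{\|A^Tb\|}{\sqrt{\amin-1}}\le\nu(\alpha)\le\amax\lambda_{\min}(Q_{\amin}).
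\]
Hence $c_1\ell\le\nu(\alpha_2)-\nu(\alpha_1)\le\amax U$, and
$\delta=\amin\epsilon/(\amax U)$ gives (\ref{N1}).

Under (\ref{uniq}), $c_1\le\tU$ by the mean value theorem. If $N\ge1$, then
$\tU>0$ by (\ref{cod}), and $\delta=(\amin\epsilon/\tU)^{1/2}$ gives (\ref{N2}).

Since $UB$ never increases, every piece has $LB\ge UB-\epsilon$ at termination.
Lemma \ref{lem:int} and Theorem \ref{thm:under} then give
$v({\rm P})\ge UB-\epsilon=\G(\alpha^*)-\epsilon$.
\end{proof}

\begin{rem}\label{rem:compare}
The bounds printed in \cite[Theorem 9]{XWY} are
\begin{equation}\label{old}
\bigg\lceil\frac{4U\amax^2D}{\amin^2\,\epsilon}\bigg\rceil
\qquad\text{and}\qquad
\bigg\lceil\frac{2\tU\sqrt{\amax}\,D}{\amin\sqrt\epsilon}\bigg\rceil .
\end{equation}
The first follows from (\ref{N1}). In the second, $\tU$ should read $\tU^{1/2}$,
which is the power that occurs in the length threshold derived in \cite{XWY}.
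Inequality (\ref{N2}) implies the corrected bound, and also the printed one
whenever $\tU\ge1$. For small $\tU$ the printed one can fail, as Example
\ref{exm} shows.

Counting the two evaluations of Step 1 as iterations changes nothing essential.
After the correction, each fraction in (\ref{old}) is at least twice its
counterpart in Theorem \ref{thm:main}, and $N+2\le2N$ for $N\ge2$. So these bounds
also cover the total number $N+2$ of subproblems once it exceeds three. Charging
$O(n^3)$ per subproblem gives the effort $O(n^3/\sqrt\epsilon)$ announced in
\cite{XWY}.
\end{rem}

\begin{exam}\label{exm}
Let $m=n=k=1$, $A=b=\omega>0$, $L=1$, $\rho=\omega^2$ and
$\epsilon=\omega^2/100$. Then (\ref{uniq}) holds, $[\amin,\amax]=[10/9,2]$, and
\[
\G(\alpha)=\omega^2\Big(\alpha-\frac{2\sqrt{\alpha-1}}{\alpha}\Big),\qquad
\nu(\alpha)=\omega^2\Big(1+\alpha-\frac1{\sqrt{\alpha-1}}\Big),\qquad
\tU=\frac{29}{2}\omega^2 .
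\]
The initial interval has $c_1=13\omega^2/4$ and $c_2=6\omega^2$. The values of
$\G$ at $10/9$, $2$ and $\ta=\sqrt{24/13}$ all exceed $0.47\omega^2$, while
$\G(5/4)=0.45\omega^2$. Hence $N\ge2$ for every $\omega$. However, the second
expression in (\ref{old}) is $\lceil232\sqrt2\,\omega\rceil$, which equals $1$
for $\omega=10^{-3}$.
\end{exam}

\section{Complexity without differentiability}

Assumption (\ref{uniq}) served only to bound $c_1$, and such a bound is needed
only on the intervals that the algorithm selects. There it holds automatically.
To see this, we freeze the direction of $x(\alpha_1)$ and obtain a quadratic
upper estimate. Dym and Kovalsky \cite{DK} freeze an inner variable in a similar
way to get second-order bounds for a different branch-and-bound method.

\begin{thm}\label{thm:free}
Let $K:=5\rho\lambda_{\max}(L^TL)+17\|A^Tb\|(\amin-1)^{-3/2}$. Whether or not
(\ref{uniq}) holds, the number of iterations of the BTD Algorithm satisfies
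\[
N\le\max\bigg\{1,\ D\sqrt{\frac{K}{\amin\,\epsilon}}\bigg\}.
\]
\end{thm}

\begin{proof}
By (\ref{long}) and the count following it, it suffices to prove $c_1\le K$ for
an interval $[\alpha_1,\alpha_2]$ selected in Step 3. This interval has the least
lower bound of all current pieces, because the discarded ones have lower bounds
at least $UB-\epsilon$. Hence $LB\le v({\rm P})$. Put $x_1:=x(\alpha_1)$ and
\[
\Delta:=\alpha_2-\alpha_1,\qquad \eta:=\frac{h(x_1)}{\alpha_1-1},\qquad
\theta:=\frac{x_1^TM_{\alpha_1}x_1}{(\alpha_1-1)^2}
=\frac{b^TAx_1}{(\alpha_1-1)^2}.
\]
Then $\eta,\theta\ge0$ and $5\eta+17\theta\le K$.

Since $M_{\alpha_2}=M_{\alpha_1}+\Delta(\rho L^TL-c_1I)$, the inequality
$x_1^TM_{\alpha_2}x_1\ge0$ reads $c_1\le\eta+\theta(\alpha_1-1)/\Delta$. This
settles the case $\Delta\ge\alpha_1-1$.

Now let $\Delta<\alpha_1-1$. For $s\ge-\Delta$, put $z:=\tau x_1$ with
$\tau:=\sqrt{1+s/(\alpha_1-1)}$, so that $g(z)=\alpha_1+s$ and
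$h(z)=h(x_1)+\eta s$. As $(\tau-1)^2\le(\tau^2-1)^2$, identity (\ref{id}) at
$\alpha_1$ gives, for every real $u$,
\[
p(z)+(\alpha_1+u)h(z)\le
H(\alpha_1)+\nu(\alpha_1)s+\theta s^2+u\big(h(x_1)+\eta s\big).
\]
For $(s,u)=(4\Delta,\Delta)$, the left side is at least
$\alpha_2LB+3\nu(\alpha_2)\Delta$, by (\ref{lag}) at $\alpha_2$. For
$(s,u)=(-\Delta,-\Delta)$, it equals $g(z)\varphi(z)\ge(\alpha_1-\Delta)LB$.
Adding the two resulting inequalities cancels $h(x_1)$ and leaves
\[
3c_1\Delta^2\le2\big(H(\alpha_1)-\alpha_1LB\big)+(5\eta+17\theta)\Delta^2 .
\]
By (\ref{gap}), $H(\alpha_1)-\alpha_1LB\le c_1\Delta^2$. Therefore
$c_1\le5\eta+17\theta\le K$.
\end{proof}

\section{Conclusions}

Once the denominator in (PM) is cleared, the two-layer dual bound of Xia, Wang
and Yang is a linear interpolation of two Lagrangian inequalities. The identity
(\ref{gap}) then turns a bound on the single coefficient $c_1$ into an iteration
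bound for the BTD Algorithm. Boundedness of the multiplier gives $O(1/\epsilon)$,
and the mean value theorem gives $O(1/\sqrt\epsilon)$. Because the algorithm
always selects the least lower bound, the latter rate persists without
differentiability. These worst-case estimates do not explain why at most twenty
iterations sufficed in the experiments of \cite{XWY}, and we leave that question
open.

\end{document}
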